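# Node Weighted Scheduling Beyond Switches: A Tight Throughput Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies node weighted scheduling of single-hop traffic on an arbitrary graph, where the schedule in each slot is a matching. Gupta, Sanghavi and Shroff proved that their Lazy Heaviest Port First policies, which include Maximum Vertex-weighted Matching (MVM), are throughput optimal in switches, that is, in bipartite graphs. For general graphs the best guarantee we know of for such policies is $2/3$ of the capacity region, or $(g-1)/g$ if the shortest odd cycle has length $g$.

We raise this guarantee to $(3g-1)/(3g+2)$, and hence to $8/11$ on every graph. The result gives rate stability for all arrivals that obey a strong law of large numbers. It holds for a class of lazy policies that contains MVM with any tie-breaking rule. For every odd $g\ge3$ we give a graph and a tie-breaking rule for which the constant is exact. For a fixed graph without arrivals, the same policies drain the system within $1+\ln(3/2)+o(1)\approx1.41$ times the optimal time as the initial load grows.

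## 1. Introduction

In a crossbar switch, and in a wireless network with node-exclusive interference, each node can take part in one transmission per slot. The scheduler must therefore pick a matching among the edges that have packets. A node weighted scheduler bases this choice on the total backlog at each node.

Gupta, Sanghavi and Shroff [5] showed that in a switch this information is enough both to achieve full throughput and to drain an initial load in minimum time. They asked how far their approach carries to wireless networks. The obstacle is the odd cycle. In a bipartite graph all the heaviest nodes can be served at once, while in a triangle one node must always wait. In this paper we determine exactly how much throughput this costs in the worst case.

### 1.1 Main Results

Let $G$ be the network graph. Its *odd girth* $g$ is the length of a shortest odd cycle, with $g=\infty$ if $G$ is bipartite. The *weight* $q_i$ of node $i$ is the number of packets on edges touching $i$. Write
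$$V(q)=\max_i q_i,\qquad H_\ell=\{i:q_i\ge\ell\}.$$
Schedules use only non-empty edges. A matching of a graph is *$H$-maximum* if no matching of that graph matches more nodes of the set $H$. We consider three kinds of matchings.

**Maximum Vertex-weighted Matching (MVM):** a matching that maximizes the total weight of the matched nodes.

**Lazy Heaviest Port First (LHPF) [5]:** a matching that matches all of $H_\ell$, for the smallest positive integer $\ell$ for which this is possible.

**Lazy Vertex-weighted Matching (LVM):** for a parameter $\eta\in(0,1]$, a matching that is $H_\ell$-maximum for every $\ell>(1-\eta)V(q)$.

An *LVM policy* fixes $\eta$ and uses such a matching in every slot. Its choices are otherwise arbitrary, and it may ignore all lighter nodes. MVM is an LVM policy on every graph, and every LHPF policy is an LVM policy on a switch (Section 4).

Let $\Lambda$ be the capacity region, the convex hull of the matchings of $G$. The *efficiency ratio* of a policy is the supremum of those $\rho$ for which it is rate stable under all arrivals with long-run rate in $\rho\Lambda$. Define
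$$\rho_g=\frac{3g-1}{3g+2},\qquad \rho_\infty=1.$$

Our main result is that **every LVM policy has efficiency ratio at least $\rho_g$** (Theorem 1). At loads strictly below $\rho_g$, the backlog is also bounded on every sample path by a linear function of the burstiness of the arrivals. The case $g=\infty$ contains the main theorem of [5].

The constant cannot be improved. For each odd $g\ge 3$ there is a graph on $4g$ nodes on which MVM, with a fixed tie-breaking rule, has efficiency ratio exactly $\rho_g$ (Theorem 2). Moreover, no tie-breaking rule can guarantee more than $g/(g+1)$ (Proposition 2).

| Odd girth | Earlier guarantee for MVM [6] | This paper (tight) | Ceiling for any tie-breaking rule |
|---|---|---|---|
| $3$ | $2/3$ | $8/11$ | $3/4$ |
| $5$ | $4/5$ | $14/17$ | $5/6$ |
| $g$ | $\frac{g-1}{g}$ | $\frac{3g-1}{3g+2}$ | $\frac{g}{g+1}$ |

Without arrivals, every LVM policy clears a fixed graph within $1+\ln\frac{g}{g-1}+o(1)$ times the optimal time, as the initial load grows (Proposition 1).

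### 1.2 Related Work

Scheduling by maximum *edge* weight is throughput optimal on every graph [13], but its clearance time can approach twice the optimum [5]. Work on node weighted policies falls into two groups.

**Switches.** MVM was shown to be throughput optimal in [10], and [5] extended this to all LHPF policies. Tabatabaee and Tassiulas [12] proved full throughput, and buffer bounds under regulated traffic, for policies that match all ports above a threshold. Our class follows the same idea of ignoring light nodes. Our contribution concerns non-bipartite graphs.

**General graphs.** Sang, Gupta and Ji [11] proved an efficiency ratio of at least $2/3$ and a clearance ratio of at most $3/2$ for NSB, a reweighted form of MVM. The same clearance ratio holds for MVM [7]. These clearance bounds hold for every load, whereas our smaller constant is asymptotic. The closest work is that of Ji and Sang [6], who used the Gallai–Edmonds theorem to prove the efficiency ratio $(g-1)/g$ for MVM.

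The value $(g-1)/g$ is the limit of any argument that uses only a bound on the node loads, since an evenly loaded $g$-cycle is overloaded beyond that point. To pass it we must also control the service on the *edges* of odd cycles, which the policy does not track.

We borrow three further ideas. The Lyapunov function is that of [5], used in the fluid framework of [3]. The observation that all maximal fluid queues move at one common speed appears in the analysis of greedy scheduling [4]. Our tight example uses a device from [8], in which the arrivals replay a list of matchings together with a small extra load.

## 2. Preliminaries

**Networks:** $G$ is a finite simple graph with $n$ nodes and edge set $E$. In slot $s=0,1,\dots$ the scheduler sees the queues $q(s)\in\mathbb Z_+^E$. It picks a matching $M(s)$ in the graph $G(s)$ of non-empty edges, and one packet leaves each chosen edge. Let $a(s)$ be the cumulative arrivals, with $a(0)=0$. Identifying matchings with their indicator vectors,
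$$q(s)=q(0)+a(s)-\sum_{s'<s}M(s').$$
The system is *rate stable* if $q(s)/s\to0$ almost surely.

**Notation:** For $y\in\mathbb R_+^E$ let $y_i=\sum_{e\ni i}y_e$ and $V(y)=\max_i y_i$. Thus $M_i$ indicates whether $M$ matches $i$. For a cycle $C$, $y(C)$ is the sum of $y$ over its edges. Put $\gamma=g/(g-1)$, with $\gamma=1$ if $g=\infty$. The region $\Lambda$ is closed under decreasing coordinates within $\mathbb R_+^E$. A $g$-cycle has no chord, since a chord would create a shorter odd cycle.

We use two classical results.

**Lemma 1 (Balinski [2]; see [9]).** *Every extreme point of $\{y\in\mathbb R_+^E:V(y)\le1\}$ is supported on node-disjoint edges and odd cycles. It equals $1$ on these edges and $1/2$ on the edges of these cycles.*

**Lemma 2 (Gallai–Edmonds; see [9]).** *In any graph, let $D$ be the set of nodes missed by at least one maximum-size matching, and let $Y$ be the set of neighbors of $D$ outside $D$. Every component of the subgraph induced by $D$ has an odd number of nodes. The number of these components is $|Y|$ plus the number of nodes that a maximum-size matching misses.*

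The vector equal to $1/2$ on an odd cycle of length $k\ge g$ is $k/(k-1)\le\gamma$ times the average of the cycle's maximum-size matchings. So Lemma 1 gives
$$V(y)\le1\ \Longrightarrow\ y/\gamma\in\Lambda.\tag{1}$$

**Graph-theoretic preliminaries:** We need the following known variant of Lemma 2, and include its short proof.

**Lemma 3.** *Let $M$ be $H$-maximum in a graph $F$, and let $U$ be the set of nodes of $H$ that it misses. There are a node set $Y$ and a family $\mathcal K$ of components of $F-Y$, each of odd size and contained in $H$, with $|\mathcal K|=|U|+|Y|$. Moreover, $M$ has exactly $(|K|-1)/2$ edges inside each $K\in\mathcal K$.*

*Proof:* Take two copies of $F$ and join each node outside $H$ to its twin. Any matching of the new graph misses at least $|U|$ nodes of $H$ in each copy. Two copies of $M$, completed by twin edges, miss exactly $2|U|$ nodes. So every maximum-size matching misses exactly $2|U|$ nodes, all of them copies of nodes in $H$.

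Apply Lemma 2 to the new graph. Each component of $D$ lies in one copy of $H$, and both sets in that lemma are invariant under exchanging the copies. Restricting them to one copy gives $Y$ and $\mathcal K$.

Each $K\in\mathcal K$ is odd, so it has a node that $M$ does not match inside $K$. Such a node is in $U$ or is matched to $Y$. There are at most $|U|+|Y|=|\mathcal K|$ such nodes in all, so each $K$ has exactly one. ∎

A *cover* of $H$ is a family of node-disjoint edges and odd cycles, called *pieces*, such that every node of $H$ lies on a piece and every piece meets $H$. Choosing as few cycles as possible is a classical device in the study of fractional matchings [1].

**Lemma 4.** *Let $y\in\mathbb R_+^E$ be non-zero, let $F$ be the graph of edges with $y_e>0$, and let $H=\{i:y_i=V(y)\}$. Then $F$ contains a cover of $H$ with the following properties.*

1. *Every cycle of the cover lies in $H$.*
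2. *An edge of $F$ that leaves a cycle of the cover ends on an edge piece.*
3. *If both ends of an edge piece have $F$-neighbors on cycles of the cover, then all these neighbors lie on the same cycle.*

*Proof:* Write $y/V(y)$ as a convex combination of the extreme points in Lemma 1. Any point with a positive coefficient is supported in $F$ and has node sum $1$ throughout $H$. So a cover exists. Choose one with the fewest cycles.

An odd cycle with any one node deleted can be covered by edge pieces. If a property failed, we could use this to remove cycles as follows, discarding any new piece that misses $H$.

If (1) fails, delete a node outside $H$ from the cycle. If (2) fails, the leaving edge ends on no piece or on another cycle. Make it a piece, and delete its ends from the cycles containing them. If (3) fails for the piece $ij$, there are edges $ii'$ and $jj'$ with $i'$ and $j'$ on different cycles. Replace $ij$ by these two edges, and delete $i'$ and $j'$ from their cycles. Each case contradicts minimality. ∎

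## 3. Clearance Time

In this section there are no arrivals. Let $\tau^*\ge V(q(0))$ be the least number of slots in which $q(0)$ can be cleared.

If $G$ is bipartite, Lemma 4 shows that all the heaviest nodes can be matched. An LVM policy then lowers $V$ by one in each slot, and is exactly optimal, as in [5]. In general we have the following bound.

**Proposition 1.** *For every $0<\beta\le\min\{\eta,1/3\}$, an LVM policy with parameter $\eta$ clears the system in at most*
$$\Big(\beta+\frac{1+\ln\gamma}{1-2\beta}\Big)\tau^*+\frac{2n^2}{\beta^4}$$
*slots. For fixed $G$ and $\eta$, its clearance time is therefore at most $(1+\ln\gamma+o(1))\tau^*$ as $\tau^*\to\infty$.*

*Proof:* We divide time into phases. Suppose a phase begins with $V(q)\le v$, where $4n/\beta^4\le v\le\tau^*$. Put
$$\Gamma=\min\{\tau^*,\gamma v\},\qquad r=(1-\beta)v/\Gamma\le1.$$
The phase lasts $\lfloor\beta\Gamma\rfloor\le v$ slots, which we number from $0$. Let $\ell_s=v-rs$, so that $\ell_s\ge(1-\beta)v$ during the phase.

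Queues only decrease, so $q(s)/\Gamma\in\Lambda$ by the definition of $\tau^*$ and by (1). Hence $q(s)/\Gamma$ is an average of matchings of $G(s)$. For any $\ell>\ell_s$, these match on average at least $\ell|H_\ell|/\Gamma\ge r|H_\ell|$ nodes of $H_\ell$. Since $\ell>(1-\eta)V(q(s))$, the matching $M(s)$ does at least as well.

Let $z_i(s)=(q_i(s)-\ell_s)^+$. Integrating the last bound over $\ell>\ell_s$ gives $\sum_i z_i(s)(r-M_i(s))\le0$. Therefore
$$\sum_i z_i(s+1)^2\le\sum_i\big(z_i(s)+r-M_i(s)\big)^2\le\sum_i z_i(s)^2+n.$$
As $z(0)=0$, we get $z_i(s)\le\sqrt{ns}$. At the end of the phase,
$$V(q)\le v-\beta(1-\beta)v+1+\sqrt{nv}\le(1-\beta')v,\qquad\beta'=\beta(1-2\beta).$$
The last step uses $1+\sqrt{nv}\le2\sqrt{nv}\le\beta^2v$.

Use $v=\tau^*(1-\beta')^j$ in phase $j=0,1,\dots$, as long as $v\ge4n/\beta^4$. The phases have total length at most
$$\beta\tau^*\sum_{j\ge0}\min\{1,\gamma e^{-\beta'j}\}\le\beta\tau^*\Big(1+\frac{1+\ln\gamma}{\beta'}\Big).$$
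After them at most $2n^2/\beta^4$ packets remain. An LVM policy serves at least one packet in every slot in which the system is non-empty. ∎

## 4. LVM Policies

LHPF itself is not suitable for general graphs. On a triangle with three equal queues the heaviest nodes cannot all be matched, so even the empty matching is LHPF. An LVM policy must instead match as many of them as it can. We now show how to compute such a matching, and that our class contains the earlier ones.

**Lemma 5.** *Set to zero all node weights that are at most $(1-\eta)V(q)$. Any matching of maximum total node weight under the new weights is an LVM with parameter $\eta$. In particular, every MVM is an LVM with $\eta=1$.*

*Proof:* Let $M$ be such a matching. Suppose $M'$ matches more nodes of $H_\ell$ for some $\ell>(1-\eta)V(q)$. Then $M'$ does so on some path of the symmetric difference $M\triangle M'$. Flipping this path in $M$ gains a node of $H_\ell$. It loses at most one node, which lies outside $H_\ell$. The weight increases, a contradiction. ∎

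**Lemma 6.** *In a bipartite graph with at most $N$ nodes on each side, every LHPF matching is an LVM with $\eta=1/N$.*

*Proof:* We use the counting argument of [5]. Let $V=V(q)>0$ and $H=\{i:q_i>(1-1/N)V\}$. Take a non-empty $X\subseteq H$ on one side, with neighborhood $\mathcal N(X)$ in the graph of non-empty edges. Then
$$|\mathcal N(X)|\,V\ge\sum_{i\in X}q_i>|X|(1-1/N)V\ge(|X|-1)V.$$
By Hall's theorem, the part of $H$ on either side can be matched. By the Mendelsohn–Dulmage theorem [5, Lemma 2], if a set on each side can be matched, then a single matching matches both. So every LHPF matching matches all of $H$. ∎

## 5. Throughput of LVM Policies

We first define the load of the arrivals. For $y\in\mathbb R_+^E$ and a $g$-cycle $C$, let
$$\phi_C(y)=\frac1{3g+2}\Big(3\sum_{i\in C}y_i+\frac{4\,y(C)}{g-1}\Big),\qquad \|y\|=\max\Big\{V(y),\ \max_C\phi_C(y)\Big\}.$$
If $G$ is bipartite, $\|y\|=V(y)$. A matching has at most $(g-1)/2$ edges on $C$, so $\|y\|\le1$ for all $y\in\Lambda$.

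The *burstiness* of the arrivals at load $\rho$, up to slot $S$, is
$$B_\rho(S)=\max_{0\le s\le s'\le S}\big(\|a(s')-a(s)\|-\rho(s'-s)\big).$$
Suppose the strong law $a(s)/s\to\lambda$ holds with $\|\lambda\|\le\rho$. Then $\max_{s\le S}|a_e(s)-\lambda_es|=o(S)$ for each edge, and so $B_\rho(S)=o(S)$. In a bipartite graph the strong law is needed only for the node totals, as in [5].

**Fluid Model**

Fix $G$, $\eta$ and $\rho\le\rho_g$. A *run* is any trajectory of the system in which every schedule is an LVM with parameter $\eta$. Let $h_M(s)$ count the slots before $s$ in which the matching $M$ is used.

Consider a sequence of runs of lengths $x_k\to\infty$, with initial queues $O(x_k)$ and burstiness $B_\rho(x_k)=o(x_k)$. For the $k$-th run form the scaled process $(a,h,q)(\lfloor x_kt\rfloor)/x_k$ on $0\le t\le1$. Its increments over $[t,t']$ are at most $O(t'-t)+o(1)$, uniformly. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a Lipschitz *fluid limit* $(A,T,Q)$. The functions $A$ and $T$ are non-decreasing, and for $t\le t'$,
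$$Q(t)=Q(0)+A(t)-\sum_MT_M(t)M,\qquad\sum_MT_M(t)=t,\qquad\|A(t')-A(t)\|\le\rho(t'-t).$$

Our Lyapunov function is $V(t)=V(Q(t))$. Almost every $t\in(0,1)$ is *regular*, meaning that $A$, $T$, $Q$ and $V$ are differentiable there. At a regular time with $V(t)>0$, define
$$H=\{i:Q_i(t)=V(t)\},\qquad F=\{e:Q_e(t)>0\},$$
$$\lambda=A'(t),\qquad\pi_M=T_M'(t),\qquad\mu=\sum_M\pi_MM.$$
Then $\|\lambda\|\le\rho$, $\pi$ is a probability distribution, and $Q'(t)=\lambda-\mu$.

**Lemma 7.** *At such a time:*

1. *$\lambda_i-\mu_i=V'(t)$ for every $i\in H$.*
2. *$\lambda_e=\mu_e$ for every $e\notin F$.*
3. *If $\pi_M>0$, then $M$ is $H$-maximum in the graph $F\cup M$.*

*Proof:* For $i\in H$ and $e\notin F$, the functions $V-Q_i$ and $Q_e$ are non-negative and vanish at $t$. Their derivatives at $t$ are therefore zero. This gives the first two claims.

By continuity and uniform convergence, there is an interval around $t$ such that the following holds for large $k$ and all slots $s$ with $s/x_k$ in the interval. Every edge of $F$ is non-empty, and every node of $H$ has weight greater than $(1-\eta)V(q(s))$ and greater than that of every node outside $H$. Hence $H=H_\ell$ for some $\ell>(1-\eta)V(q(s))$. So $M(s)$ is $H$-maximum in $G(s)$, and also in its subgraph $F\cup M(s)$. If $M$ is not $H$-maximum in $F\cup M$, it is never used in these slots, and $\pi_M=0$. ∎

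**Proof Intuition**

Suppose $V$ does not fall. Then every node of $H$ is left unmatched fairly often. Also, each shortest odd cycle in a cover of $H$ must often get less service on its own edges than it could. These two requirements compete. Service is diverted from cycles when other non-empty edges join them into larger components, and this leaves fewer nodes unmatched. Parity limits the trade: joining three cycles into one odd component diverts service from all three, and removes two unmatched nodes. This ratio of three to two determines $\rho_g$.

**Theorem 1.** *Let $G$ have odd girth $g\in\{3,5,\dots\}\cup\{\infty\}$. Let the system start empty and use any LVM policy with parameter $\eta$.*

*(a) If $B_{\rho_g}(S)=o(S)$, then $q(S)/S\to0$. In particular, the system is rate stable whenever $a(s)/s\to\lambda$ almost surely with $\|\lambda\|\le\rho_g$. This includes every $\lambda\in\rho_g\Lambda$.*

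*(b) For each $0\le\rho<\rho_g$ there is a constant $K_0=K_0(G,\eta,\rho)$ such that, for every arrival sequence and every $S$,*
$$V(q(S))\le K_0\big(1+B_\rho(S)\big).$$

*Proof:* Let $\rho\le\rho_g$, $\epsilon=\rho_g-\rho$ and $\delta=1-\rho_g$. The main step is to show that every fluid limit satisfies
$$V'(t)\le-\epsilon/2\quad\text{at each regular time with }V(t)>0.\tag{2}$$

Fix such a time and suppose instead that $d=V'(t)>-\epsilon/2$. Let $u_i=1-\mu_i$, the probability under $\pi$ that $i$ is unmatched. By Lemma 7,
$$u_i=1-\lambda_i+d\ge\delta+\epsilon+d>\delta\qquad(i\in H).\tag{3}$$
Take the cover of $H$ in $F$ that Lemma 4 gives for $y=Q(t)$.

If $G$ is bipartite, this cover is a matching. By Lemma 7, every $M$ with $\pi_M>0$ then matches all of $H$, which contradicts (3). So assume $g<\infty$. Then $\delta=3/(3g+2)$, and we put
$$\kappa=\tfrac32(g-1).$$

Let the cover have $c$ cycles and $m$ edge pieces. Let $\mathcal C$ be the set of its cycles of length exactly $g$. Let $Z$ be the set of nodes of those edge pieces that have both ends in $H$. The *loss* of a matching $M$ on $C\in\mathcal C$ is
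$$L_C(M)=g-1-2M(C)\in[0,g-1].$$
The next lemma is the heart of the argument. Its proof follows the present one.

**Lemma 8.** *Let $M$ be $H$-maximum in $F\cup M$, and let $U$ be the set of nodes of $H$ that it misses. Then*
$$\kappa|U|+2|U\cap Z|+\sum_{C\in\mathcal C}L_C(M)\le\kappa c+|Z|.$$

Let $l_C=g-1-2\mu(C)\ge0$ be the mean loss on $C\in\mathcal C$, and set $l_P=0$ for all other pieces $P$. Define the *score* of a piece by
$$\sigma(P)=\kappa\sum_{i\in P\cap H}u_i+2\sum_{i\in P\cap Z}u_i+l_P.$$
By Lemma 7 we may average Lemma 8 over $\pi$. This gives
$$\sum_P\sigma(P)\le\kappa c+|Z|.\tag{4}$$
We will contradict (4) by bounding each score from below.

*Edge pieces and long cycles.* By (3),
$$\begin{aligned}
\sigma(P)&>2(\kappa+2)\delta=2+\rho_g&&\text{for an edge piece with both ends in }H,\\
\sigma(P)&>\kappa\delta=\rho_g+\tfrac{3g-7}{2(3g+2)}>\rho_g&&\text{for an edge piece with one end in }H,\\
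\sigma(P)&>\kappa(g+2)\delta>\kappa&&\text{for a cycle longer than }g.
\end{aligned}\tag{5}$$

*Shortest cycles.* For $C\in\mathcal C$, let $b_C$ be the sum of $\lambda_e$ over the edges of $F$ with exactly one end on $C$. Sum the identity $\lambda_i-\mu_i=d$ over $i\in C$. The cycle has no chords, and edges outside $F$ contribute zero by Lemma 7. So
$$gd\le2\lambda(C)-2\mu(C)+b_C,\qquad\text{that is,}\qquad l_C\ge g-1-2\lambda(C)+gd-b_C.$$
Let $\omega=\kappa g+g-1=(g-1)(3g+2)/2$. Then $\omega\delta=\kappa$, and
$$\kappa\sum_{i\in C}\lambda_i+2\lambda(C)=\omega\,\phi_C(\lambda)\le\omega\rho.$$
Using $u_i=1-\lambda_i+d$, we obtain
$$\sigma(C)\ge\omega(1-\rho)+(\omega+1)d-b_C=\kappa+\omega\epsilon+(\omega+1)d-b_C>\kappa-b_C.$$
The last step uses $d>-\epsilon/2$ and $\omega\ge1$. From (3) alone we also have $\sigma(C)>\kappa g\delta=\kappa-(g-1)\delta\ge\kappa-\rho_g$. Hence
$$\sigma(C)>\kappa-\min\{b_C,\rho_g\}.\tag{6}$$

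*Charging the shortfall to edge pieces.* We claim that
$$\sum_{C\in\mathcal C}\min\{b_C,\rho_g\}\le\rho_g\,m.\tag{7}$$
Call an edge piece *double* if both of its ends have $F$-neighbors on cycles of the cover. Let $m_2$ be the number of double pieces. By Lemma 4(3), each is adjacent in $F$ to only one cycle. So the cycles adjacent to double pieces contribute at most $\rho_gm_2$ to (7).

For every other $C\in\mathcal C$, Lemma 4(2) shows that the edges counted in $b_C$ end on edge pieces that are not double. On each such piece, all edges from cycles end at one node $i$, and $\lambda_i\le\rho_g$. So these cycles contribute at most $\rho_g(m-m_2)$. This proves (7).

Adding (5) and (6) over all pieces and using (7) gives $\sum_P\sigma(P)>\kappa c+|Z|$. This contradicts (4), and proves (2).

*Part (a).* Take $\rho=\rho_g$. If the claim fails, then $V(q(x_k))/x_k$ is bounded away from zero along some $x_k\to\infty$. The first $x_k$ slots give a fluid limit with $V(0)=0<V(1)$. But $V$ is Lipschitz, and by (2) its derivative is non-positive almost everywhere on $\{V>0\}$. This is a contradiction.

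*Part (b).* If no such constant exists, then for each $k\ge2$ there are a run from the empty state and a slot $S_k$ with
$$V_k:=V(q(S_k))\ge k\big(1+B_\rho(S_k)\big).$$
Since $B_\rho$ is non-decreasing, we may take $S_k$ so that $V_k=\max_{s\le S_k}V(q(s))$. Also
$$V_k\le\|a(S_k)\|\le S_k+B_\rho(S_k)\le S_k+V_k/2.$$
So $S_k\ge x_k:=\lfloor V_k/2\rfloor$, and $x_k\to\infty$. The $x_k$ slots preceding $S_k$ have burstiness at most $V_k/k=o(x_k)$. They give a fluid limit with $V\le2$ on $[0,1]$ and $V(1)=2$. But by (2), with $\epsilon>0$, $V$ is strictly decreasing near $t=1$. This is a contradiction. ∎

*Proof of Lemma 8:* Apply Lemma 3 to the graph $F\cup M$ to obtain $Y$ and $\mathcal K$.

If a piece $P$ meets $Y$, deleting $Y$ splits it into at most $|P\cap Y|$ paths, possibly single nodes. Call these *fragments*. Fragments, and pieces that avoid $Y$, are connected in $(F\cup M)-Y$. Every $K\in\mathcal K$ lies in $H$, so it is a disjoint union of whole pieces and fragments. Let $K$ contain $n_K$ whole cycles of the cover and $f_K$ fragments. Then $\sum_Kf_K\le|Y|$.

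Let $c_0=c-\sum_Kn_K$ be the number of cycles of the cover contained in no $K$. Since $|U|=|\mathcal K|-|Y|$,
$$c-|U|\ge c_0+\sum_{K\in\mathcal K}(n_K+f_K-1).\tag{8}$$

Call $K$ *simple* if $n_K=1$ and $f_K=0$. Its term in (8) is then zero. For any other $K$ the term is at least $\frac23n_K$. This is clear if $f_K\ge1$. If $f_K=0$, then $n_K$ is odd because $|K|$ is odd, so $n_K\ge3$ and $n_K-1\ge\frac23n_K$.

By (8), the number of cycles of the cover that are not inside a simple component is therefore at most $\frac32(c-|U|)$. Each loss is at most $g-1$, so
$$\sum_{\substack{C\in\mathcal C\text{ not inside}\\ \text{a simple component}}}L_C(M)\le\kappa\,(c-|U|).\tag{9}$$

Now let $C\in\mathcal C$ lie in a simple component $K$, and put $R=K\setminus C$. The set $R$ is a union of whole edge pieces inside $H$, so $R\subseteq Z$. By Lemma 3, $M$ has $(g+|R|-1)/2$ edges inside $K$. Since $C$ has no chords, each of them is an edge of $C$ or uses a matched node of $R$. Thus
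$$\frac{g+|R|-1}{2}\le M(C)+|R|-|U\cap R|,$$
which rearranges to
$$L_C(M)+2|U\cap R|\le|R|.\tag{10}$$

Finally, let $P\subseteq Z$ be an edge piece that lies in none of these sets $R$. At most one of its ends is in $U$, since otherwise $P$ could be added to $M$. Hence
$$2|U\cap P|\le|P|.\tag{11}$$
The sets $R$ and these pieces $P$ partition $Z$. Adding (9) and all instances of (10) and (11) proves the lemma. ∎

## 6. Tightness

Our first example realizes the three-to-two trade in Lemma 8.

**Theorem 2.** *For every odd $g\ge3$ there are a graph with $4g$ nodes and odd girth $g$, and an MVM policy with a fixed tie-breaking rule, with the following property. For each $\rho\in(\rho_g,1)$, some periodic arrival sequence with rate in $\rho\Lambda$ makes the backlog grow linearly from the empty state. Hence this policy has efficiency ratio exactly $\rho_g$.*

*Proof:* *The graph and the policy.* The nodes are the pairs $(b,j)$ with $b\in\{0,1,2,3\}$ and $j\in\mathbb Z_g$. Join $(b,j)$ to $(b',j+1)$ for all $b,b',j$. Call this a *layer edge* if $b=b'$ and a *cross edge* otherwise. The layer edges form four $g$-cycles, the *layers*. The projection to $j$ maps each odd cycle to an odd closed walk on a $g$-cycle, so the odd girth is $g$.

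The policy picks, among all MVMs, one with the most cross edges.

*Two types of matchings.* A matching of *type A* consists of $(g-1)/2$ edges in each layer. A matching of *type B* consists of $(g-1)/2$ edges in one layer and $(3g-1)/2$ cross edges among the other three layers.

To see that type B exists, identify three layers with $\mathbb Z_3$. Choose $t_j\in\{1,2\}$ with $\sum_jt_j\not\equiv0\pmod3$. The cross edges from $(b,j)$ to $(b+t_j,j+1)$ form a single cycle of length $3g$. Take a maximum-size matching of this cycle.

A matching $M$ of either type has maximum size in the graph formed by $M$ and all layer edges. Indeed, the nodes split into four odd sets (type A) or two odd sets (type B) with no edges between them, and $M$ misses one node in each.

*The policy serves $M$.* Let $\mathbf 1$ be the indicator vector of the layer edges. Suppose $q=k\mathbf 1+M$ with $M$ of either type and $k\ge0$. A matching $M'$ of non-empty edges has weight $4k|M'|$ plus the number of nodes matched by both $M$ and $M'$. Since $|M'|\le|M|$, the MVMs are exactly the matchings that match the same nodes as $M$.

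The matching $M$ contains every non-empty cross edge, so the chosen MVM contains them all too. In each remaining layer the missed node determines the matching. So the policy chooses $M$.

*Rates.* Permutations of the layers and rotations of $\mathbb Z_g$ generate a group that is transitive on the layer edges and on the cross edges. The average of a vector over this group is therefore determined by its totals on these two classes.

Join the layers in two pairs by one cross edge each, and match the rest of each layer internally. This gives a perfect matching with totals $2(g-1)$ and $2$. Its group average $y^*$ lies in $\Lambda$, and equals $(g-1)/(2g)\ge1/3$ on each layer edge.

Now mix the group averages of a type A and a type B matching, giving type B the proportion $p=4/(3g+2)$. The two totals of the mixture are
$$2(g-1)\Big(1-\frac{3p}4\Big)=2(g-1)\rho_g\qquad\text{and}\qquad\frac{p(3g-1)}2=2\rho_g.$$
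So the mixture equals $\rho_gy^*$. Its coefficients are rational, so there is a periodic sequence $M^1,M^2,\dots$ of matchings of types A and B with mean $\rho_gy^*$.

*Arrivals.* Fix an integer $J\ge3/(\rho-\rho_g)$. In slot $s\ge1$, one packet arrives on each edge of $M^s$. If $J$ divides $s$, one more arrives on every layer edge. The rate is $\rho_gy^*+\mathbf 1/J\le\rho y^*$, so it lies in $\rho\Lambda$. By induction,
$$q(s)=\lfloor s/J\rfloor\,\mathbf 1+M^s,$$
and the policy serves $M^s$. The backlog grows linearly. Theorem 1 gives the matching lower bound on the efficiency ratio. ∎

Our second example does not depend on tie-breaking. It applies to every policy that chooses a perfect matching whenever $G(s)$ has one. This includes LHPF, MVM and NSB.

**Proposition 2.** *Let $G$ be an odd cycle of length $g$ with a pendant edge at each node. On $G$, any such policy has efficiency ratio at most $g/(g+1)$. It is also unstable under independent Bernoulli arrivals at some rate in the interior of $\Lambda$. For arbitrarily large initial loads, its clearance time is at least $(1+1/g)\tau^*$.*

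*Proof:* There are $g$ matchings made of one pendant edge and $(g-1)/2$ cycle edges. Their average $y$ is $1/g$ on each pendant edge and has total $(g-1)/2$ on the cycle. The only perfect matching of $G$ consists of the pendant edges. So the policy serves no cycle edge in a slot in which all pendant edges are non-empty.

Take the arrival rate $\rho y$ with $0<\rho<1$. Let $f$ be the frequency of slots in which every pendant edge receives a packet. The backlog on the cycle grows at rate at least $(\rho+f-1)(g-1)/2$.

If the pendant arrivals are synchronized, then $f=\rho/g$, and this rate is positive for $\rho>g/(g+1)$. If they are independent Bernoulli, then $f=(\rho/g)^g$, and it is positive for $\rho$ close to $1$. For $g=3$, $\rho=0.97$ suffices.

Finally take $q(0)=gk\,y$, with $k$ a positive integer, and no arrivals. Using each of the $g$ matchings $k$ times shows that $\tau^*\le gk$. The policy spends $k$ slots on the pendant edges, and then needs at least $gk$ slots for the cycle. ∎

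## 7. Discussion

The throughput theorem for node weighted scheduling in switches is the bipartite case of a result that holds on every graph. For single-hop traffic under node-exclusive interference, the efficiency ratio of MVM, in the worst case over graphs of odd girth $g$ and over tie-breaking rules, is exactly $(3g-1)/(3g+2)$. Laziness costs nothing in this worst case: the same guarantee holds if the scheduler attends only to nodes within a fixed fraction of the maximum weight.

Several questions remain. Our tight example uses arrivals that are coordinated across edges, and an unfavorable tie-breaking rule. Independent Bernoulli traffic may allow a larger constant, although by Proposition 2 it is less than one for MVM. The guarantee of the best tie-breaking rule lies between $8/11$ and $3/4$. The worst-case asymptotic clearance ratio of MVM lies between $4/3$ and $1+\ln(3/2)$. Finally, the constant in Theorem 1(b) comes from compactness, and an explicit bound would be useful for sizing buffers.

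## References

[1] E. Balas. Integer and fractional matchings. *Annals of Discrete Mathematics* 11 (1981).

[2] M. L. Balinski. Integer programming: methods, uses, computation. *Management Science* 12 (1965).

[3] J. G. Dai and B. Prabhakar. The throughput of data switches with and without speedup. *IEEE INFOCOM* (2000).

[4] A. Dimakis and J. Walrand. Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits. *Advances in Applied Probability* 38 (2006).

[5] G. R. Gupta, S. Sanghavi and N. B. Shroff. Node weighted scheduling. arXiv:0902.1169 (2009).

[6] B. Ji and Y. Sang. Throughput characterization of node-based scheduling in multihop wireless networks: a novel application of the Gallai–Edmonds structure theorem. *ACM MobiHoc* (2016).

[7] B. Ji and J. Wu. Node-based scheduling with provable evacuation time. *Conference on Information Sciences and Systems* (2015).

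[8] C. Joo, X. Lin and N. B. Shroff. Greedy maximal matching: performance limits for arbitrary network graphs under the node-exclusive interference model. *IEEE Transactions on Automatic Control* 54 (2009).

[9] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland (1986).

[10] A. Mekkittikul and N. McKeown. A practical scheduling algorithm to achieve 100% throughput in input-queued switches. *IEEE INFOCOM* (1998).

[11] Y. Sang, G. R. Gupta and B. Ji. Node-based service-balanced scheduling for provably guaranteed throughput and evacuation time performance. arXiv:1512.02328. Preliminary version in *IEEE INFOCOM* (2016).

[12] V. Tabatabaee and L. Tassiulas. MNCM: a critical node matching approach to scheduling for input buffered switches with no speedup. *IEEE/ACM Transactions on Networking* 17 (2009).

[13] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37 (1992).
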